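# Local Computation of Time-Dependent PageRank with Changing Teleportation

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dependent PageRank solves a differential equation on a graph, driven by a teleportation vector. Avron and Horesh (2015) gave a local algorithm that approximates it to degree-normalized error $\epsilon$ throughout an interval $[0,\gamma]$. Their teleportation vector is constant, and they do not bound the running time. We obtain the same accuracy, with an almost optimal running time, when the teleportation vector changes.

The graph is undirected and unweighted, and arithmetic is over the reals. The teleportation vector is a piecewise constant subprobability vector, revealed online through $K$ coordinate assignments. Our deterministic algorithm maintains an explicit sparse approximation in total time $O(K\log(K/\epsilon))+\Lambda\epsilon^{-1-o(1)}$. Here $\Lambda\le 1+\min\{V,2(1-\alpha)\gamma\}$, where $V$ is the total variation of the teleportation vector and $\alpha$ is the damping parameter. The bound has no other dependence on $\alpha$ or $\gamma$, and none on the size of the graph. For every $\alpha\in[1/2,1)$, we show that $\Omega(\Lambda/\epsilon)$ graph queries are necessary in the worst case.

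## 1. Introduction

A standard way to find a community near some seed nodes is to diffuse mass from the seeds, sort the nodes by mass divided by degree, and select a good prefix (Andersen et al., 2006; Chung, 2007). On a large graph this calls for a *local* algorithm, whose cost is governed by the accuracy and not by the number of nodes. The seeds may also move, as they do when they represent page views or user activity. The ranking then has to be kept current.

Let $A$ be the adjacency matrix, $D$ the diagonal matrix of degrees, and $P=AD^{-1}$. The two best known diffusions of a seed vector $s$ are personalized PageRank and the heat kernel,
$$(1-\alpha)(I-\alpha P)^{-1}s\qquad\text{and}\qquad e^{-\gamma(I-P)}s .$$

The push method of Andersen et al. (2006) approximates the first to degree-normalized error $\epsilon$ in time $O(1/((1-\alpha)\epsilon))$. Cui et al. (2026) and Zhou (2026) replaced $1-\alpha$ by its square root, up to logarithms. Li et al. (2026) reached expected time $\epsilon^{-1-o(1)}$ in a model with exact linear solves. For the heat kernel, the bound of Kloster & Gleich (2014) is exponential in $\gamma$, and the later bounds of R. Yang et al. (2019) and Y. Yang et al. (2024) still grow with $\gamma$. Each of these algorithms computes one vector from fixed seeds.

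Gleich & Rossi (2014) model moving seeds by the initial value problem
$$x'(t)=(1-\alpha)s(t)-(I-\alpha P)x(t),\qquad x(0)=s_0, \tag{1}$$
which they integrate on the whole graph. Avron & Horesh (2015) gave a local algorithm for the case $s(t)\equiv s_0$. This case already contains the heat kernel ($\alpha=1$) and PageRank ($t\to\infty$). When their algorithm stops, its output satisfies
$$\|D^{-1}(x(t)-y(t))\|_\infty<\epsilon\qquad\text{for all }t\in[0,\gamma]. \tag{2}$$
They leave the number of iterations unbounded. We know of no published local algorithm with a running time guarantee for changing $s(\cdot)$. Work on PageRank in dynamic graphs, such as Zhang et al. (2016), concerns a different problem: it tracks a stationary vector while edges change.

Our main contribution is an online, deterministic algorithm that achieves (2) for the general equation (1) on undirected, unweighted graphs. If $s(\cdot)$ is a subprobability vector described by $K$ coordinate assignments, with total variation $V$, the running time is at most
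$$O(K\log(K/\epsilon))+\bigl(1+\min\{V,\,2(1-\alpha)\gamma\}\bigr)\,\epsilon^{-1-o(1)} .$$
For each $\alpha\in[1/2,1)$, the second term is optimal in the worst case up to the factor $\epsilon^{-o(1)}$. In the setting of Avron and Horesh it is $\epsilon^{-1-o(1)}$, for every $\alpha$ and even for $\gamma=\infty$.

Superposing fixed-seed solutions does not give this bound. If each of $K$ updates of equal size is diffused separately, each gets an error budget of $\epsilon/K$. Even an ideal fixed-seed algorithm then spends time of order $KV/\epsilon$. We replace this product by a sum. The main tool is an error estimate that, unlike the residual criterion of Avron and Horesh, lets residuals at different times cancel.

## 2. Preliminaries

### 2.1. Notation

The graph is finite, simple, undirected and unweighted, with no isolated nodes. Its degree vector is $d$, and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. A *graph query* returns a degree or one entry of an adjacency list. Real arithmetic, rounding and elementary functions have unit cost. Dictionaries are balanced search trees.

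Vector inequalities and positive parts are entrywise. For $\alpha\in[0,1]$ we write
$$\beta=1-\alpha,\quad L=I-P,\quad W=I-\alpha P=\beta I+\alpha L,\quad H(t)=e^{-tL},\quad \|z\|_*=\|D^{-1}z\|_\infty .$$

Fix $\epsilon\in(0,1/2]$ and let $\ell=\lceil\log_2(8/\epsilon)\rceil$. The notation $\tilde O$ hides powers of $\ell$ only, and $\epsilon^{-o(1)}$ denotes a function of $\epsilon$ alone. A quantity is *polynomial* if it is at most $\epsilon^{-O(1)}$.

The input begins with the nonzero entries of $s_0$, the initial value of both $x$ and $s$. It continues with updates in chronological order, each assigning a new value to one coordinate of $s$. Updates at time $0$ are allowed. We require $s\ge0$ and $\|s\|_1\le1$ initially and after every update. Let $K\geq1$ count the initial entries and the updates up to time $\gamma$. Let $V$ be the sum of the absolute changes made by those updates.

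### 2.2. Step Response

For constant teleportation the solution of (1) is $X(t)s_0$, where
$$X(t)=e^{-\beta t}H(\alpha t)+\int_0^t\beta e^{-\beta u}H(\alpha u)\,du. \tag{3}$$
Thus $X(0)=I$ and $X'(t)=\beta I-WX(t)=-\alpha Le^{-tW}$. For a piecewise continuous function $g$, define
$$(\mathcal Xg)(t)=g(t)+\int_0^tX'(u)\,g(t-u)\,du. \tag{4}$$

If $g$ is a right-continuous step function with jumps $b_j$ at times $u_j$, counting $g(0)$ as a jump, then
$$(\mathcal Xg)(t)=\sum_{u_j\le t}X(t-u_j)b_j. \tag{5}$$
If $g$ is continuous and piecewise $C^1$, integration by parts gives $(\mathcal Xg)(t)=X(t)g(0)+\int_0^tX(t-u)g'(u)\,du$. Hence
$$(\mathcal Xg)'=g'+\beta g-W\mathcal Xg,\qquad(\mathcal Xg)(0)=g(0). \tag{6}$$

Define the *smoothed teleportation* $\sigma$ by $\sigma'=\beta(s-\sigma)$ and $\sigma(0)=s_0$. By (6), $x=\mathcal X\sigma$. Both $\sigma(t)$ and $x(t)$ are subprobability vectors. We measure the input by
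$$\Lambda=1+\int_0^\gamma\|\sigma'(t)\|_1\,dt\ \le\ 1+\min\{V,\,2\beta\gamma\}. \tag{7}$$
The bound $2\beta\gamma$ follows from $\|\sigma'\|_1\le2\beta$. The bound $V$ holds because an update that adds $b$ to $s$ at time $u$ contributes $\beta e^{-\beta(t-u)}b$ to $\sigma'(t)$.

The following estimates are uniform over graphs and over $\alpha$. All proofs are in the supplementary material after the references.

**Proposition 1.** *Let $z$ be a real vector.*

*(a) For $t\ge0$, the matrices $X(t)$ and $e^{\beta t}e^{-tW}$ are nonnegative and do not increase $\|\cdot\|_1$ or $\|\cdot\|_*$.*

*(b) For complex $t$, $\|X(t)z\|_*\le\max\{1,e^{-2\operatorname{Re}t}\}\|z\|_1$.*

*(c) For $t>0$, $\|X'(t)z\|_*\le3t^{-3/2}\|z\|_1$.*

*(d) If $\|z\|_*\le\delta$ and $\|z\|_1\le2^N\delta$ for an integer $N\ge1$, then $\|X'(t)z\|_*\le\delta\min\{2,4N/t\}$ for $t>0$.*

### 2.3. Linear Solvers and Rational Approximation

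Apart from classical facts about polynomials, we rely on two results.

First, Chuzhoy et al. (2020) solve a Laplacian system with $m$ nonzeros deterministically, to relative energy-norm error $\xi$, in time $m^{1+o(1)}\operatorname{polylog}(U/\xi)$. Here $U$ is the ratio of the largest to the smallest edge weight. We apply this to principal submatrices of
$$M_\lambda=(1+\lambda)D-A,\qquad\lambda>0,$$
which are Laplacians with one node grounded and have nonnegative inverses. If $1/\lambda$, $1/\xi$ and $\operatorname{vol}(S)$ are polynomial, a solve with $(M_\lambda)_{SS}$ costs $\operatorname{vol}(S)\epsilon^{-o(1)}$. For $\lambda\ge1$, Jacobi iteration already achieves this. Changing the norm in which the relative error or residual is measured changes $\xi$ only by a polynomial factor.

Second, for each $k\geq1$ there is a polynomial $p_k$ of degree at most $k$ with
$$\sup_{a\ge0}\bigl|e^{-a}-p_k\bigl((1+a/k)^{-1}\bigr)\bigr|=O(k2^{-k}). \tag{8}$$
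This is due to Saff et al. (1976). Orecchia et al. (2012) combined it with Laplacian solvers to compute matrix exponentials.

## 3. Algorithm

The algorithm stores $y(t)$ in a dictionary, together with a queue of scheduled changes. When the clock advances, it carries out the changes that are due. A request to advance the clock costs $O(1)$ in addition to the bounds below.

**Theorem 2.** *For graphs and inputs as in Section 2.1, every $\alpha\in[0,1]$ and every $\epsilon\in(0,1/2]$, a deterministic online algorithm maintains a step function $y(\cdot)$ that satisfies (2). Up to time $\gamma$, it takes*
$$O(K\log(K/\epsilon))+\Lambda\,\epsilon^{-1-o(1)}$$
*time, makes $K+\tilde O(\Lambda/\epsilon)$ graph queries, and changes $\tilde O(\Lambda/\epsilon)$ entries of $y$. At all times, $\operatorname{vol}(\operatorname{supp}y(t))=\tilde O(1/\epsilon)$.*

**Remark.** The algorithm is not told $K$, $\Lambda$ or $\gamma$, and $\gamma$ may be infinite. Updates may depend on its earlier output. The support bound allows a sweep over $y(t)$ at any moment in time $\tilde O(1/\epsilon)$.

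To motivate the method, take a continuous, piecewise $C^1$ candidate $y$ with $y(0)=s_0$. Its residual is $r=\beta s-Wy-y'$. Put
$$\bar r(t)=\int_0^te^{-\beta(t-u)}r(u)\,du .$$
By (6), $x-y=\mathcal X\bar r$. Proposition 1 of Avron & Horesh (2015) requires $\sup_u|r_v(u)|\int_0^\gamma e^{-\beta u}du<\epsilon d_v$ for every $v$. The next result shows that, at the price of a squared logarithm, it suffices to control the signed integral $\bar r$. The residual itself may be arbitrarily large.

**Proposition 3.** *Let $N\ge1$ be an integer. If $g$ is piecewise continuous, with $\|g(t)\|_*\le\delta$ and $\|g(t)\|_1\le2^N\delta$ on $[0,\gamma]$, then*
$$\|(\mathcal Xg)(t)\|_*\le15N^2\delta\qquad\text{for all }t\in[0,\gamma].$$

**Algorithm Outline.** We round $\sigma$ to a sparse step function $q$. By Proposition 3, the rounding errors cost only a polylogarithmic factor, however many there are. By (5), it remains to maintain a sum of step responses that began at different times. We group the jumps of $q$ into a few batches. Interpolation in time reduces the entire future of a batch to $\tilde O(1)$ fixed-seed computations. Periodic restarts keep the batches small.

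### 3.1. Rounding the Input

Let $\eta=2^{-12}\epsilon/\ell^2$. Each node has a tracker $\hat\sigma_v$, initially $\sigma_v(0)$ rounded down to a multiple of $\eta d_v$. Whenever $|\sigma_v-\hat\sigma_v|$ reaches $\eta d_v$, we reset $\hat\sigma_v$ to $\sigma_v$. Define
$$q=(\hat\sigma-\eta d)_+ .$$
The shift lets a coordinate of $q$ return to zero as its seed fades. Every jump of $q_v$, including a nonzero initial value, has magnitude at least $\eta d_v$.

**Lemma 4.** *We have $0\le q\le\sigma$ and $\|x(t)-(\mathcal Xq)(t)\|_*\le\epsilon/4$ for all $t$. For $0\le a<b$, the jumps of $q$ in $(a,b]$ have total $\ell_1$ size at most*
$$1+\int_a^b\|\sigma'(t)\|_1\,dt. \tag{9}$$
*The jumps can be generated online with $K$ degree queries, in time $O(K\log(K/\epsilon))+\tilde O(\Lambda/\epsilon)$.*

### 3.2. Restricting the Time Dependence

Like Avron and Horesh, we represent functions of time by their values at Chebyshev points. We do so on geometrically growing windows, a device from fast convolution methods (Schädle et al., 2006).

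Given an integer $N\ge4$, take the windows $[2^k-1,2^{k+1}-1)$ for $0\le k<2N$, and let $T=4^N-1$. On the closure of each window take the $N+1$ Chebyshev points of the second kind. Extend their Lagrange basis polynomials by zero outside the window. Add one more point, $T$, whose basis function is the indicator of $[T,\infty)$. This gives $J=2N(N+1)+1$ points $t_i\le T$ and functions $\phi_i$.

**Lemma 5.** *For all $a,t\ge0$ and all $z$, we have $\sum_i|\phi_i(t)|\le N$ and*
$$\Bigl\|X(a+t)z-\sum_i\phi_i(t)X(a+t_i)z\Bigr\|_*\le8\cdot2^{-N}\|z\|_1 .$$

### 3.3. Diffusing a Single Vector

We need a subroutine for one vector at one time. It starts from a local PageRank computation.

**Lemma 6.** *Let $b\ge0$ with $\|b\|_1=1$, and let $\lambda,\vartheta\in(0,1]$. Suppose $1/\lambda$, $1/\vartheta$ and $\operatorname{nnz}(b)$ are polynomial. One can deterministically find $z\ge0$ with*
$$0\le b-M_\lambda z\le\vartheta d,\qquad\operatorname{vol}(\operatorname{supp}z)=\tilde O(1/\vartheta),$$
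*in time $\tilde O(\operatorname{nnz}(b))+\vartheta^{-1}\epsilon^{-o(1)}$. Only adjacency lists of nodes in $\operatorname{supp}z$ are read.*

This is essentially the theorem of Li et al. (2026). Our proof uses their idea of charging work to nodes whose potential doubles, within the active-set approach of Wei & Yang (2026). We include it because we need general sources and inexact solves.

The support of $z$ also captures the heat kernel at all times up to $1/\lambda$. Solving the differential equation on that support gives the subroutine.

**Lemma 7.** *Let $b$ be a real vector, $t\ge0$ and $\delta>0$. Suppose $t$, $\|b\|_1/\delta$ and $\operatorname{nnz}(b)$ are polynomial. One can deterministically find $f$ with*
$$\|f-X(t)b\|_*\le\delta,\qquad\|f\|_1\le2\|b\|_1 .$$
*This takes time $\tilde O(\operatorname{nnz}(b))+(\|b\|_1/\delta)\epsilon^{-o(1)}$ and $\tilde O(\operatorname{nnz}(b)+\|b\|_1/\delta)$ graph queries.*

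### 3.4. Diffusing a Batch

An *impulse* is a pair $(u,b)$, where $u$ is a time and $b$ has exactly one nonzero entry, of magnitude at least $\eta$. A *batch* is a nonempty collection of impulses $(u_j,b_j)$. Its *mass* is $m=\sum_j\|b_j\|_1$.

**Lemma 8.** *Consider a batch of polynomial mass $m$, with all $u_j\le u$. In time $(m/\eta)\epsilon^{-o(1)}$, and with $\tilde O(m/\eta)$ graph queries, one can deterministically construct a step function $y_B$ such that*
$$\Bigl\|y_B(t)-\sum_jX(t-u_j)b_j\Bigr\|_*\le\eta\qquad\text{for all }t\ge u.$$
*It is given as a sorted schedule of coordinate changes, starting from zero. The schedule has size $\tilde O(m/\eta)$, even if a change at $v$ is counted $d_v$ times.*

The batch therefore uses a single error budget $\eta$, regardless of the number and ages of its impulses.

### 3.5. Putting the Pieces Together

We organize batches by the logarithmic method of Bentley & Saxe (1980). The *rank* of a batch is $\lfloor\log_2(m/\eta)\rfloor$. An *accumulator* holds batches of distinct ranks and maintains the sum of their step functions. A new impulse becomes a batch, and batches of equal rank are merged until all ranks are distinct. Lemma 8 is then applied to the original impulses of the resulting batch. The schedules and contributions of the batches it replaces are removed.

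We also divide time into *epochs*. Let $\tau_0=0$. Let $\tau_{k+1}$ be the first time $t$ at which the jumps of $q$ in $(\tau_k,t]$ have total size at least $2\ell+1$, or $\infty$ if there is none. The complete algorithm is:

1. Generate the jumps of $q$ as in Section 3.1.
2. At time $\tau_k$, start accumulator $k$ with the nonzero entries of $q(\tau_k)$ as impulses. Feed it all later jumps of $q$, and discard it at time $\tau_{k+2}$.
3. Report accumulator $0$ on $[0,\tau_2)$. For $k\ge1$, report accumulator $k$ on $[\tau_{k+1},\tau_{k+2})$.

Each accumulator after the first runs for a full epoch before it is used. By then, the history it never saw has decayed.

## 4. Lower Bound

The term $\Lambda/\epsilon$ cannot be avoided, even with randomization and advance knowledge of the input.

**Proposition 9.** *Let $\alpha\in[1/2,1)$, $\epsilon\le1/8$, and let $k\ge1$ be an integer. There is an input with $K\le2k$ and $\Lambda\le1+V\le2k$ that has the following property. Suppose an algorithm makes fewer than $k\lfloor1/(8\epsilon)\rfloor$ graph queries and outputs a description of $y(\cdot)$ that can be evaluated without the graph. Then on some graph it satisfies (2) with probability at most $1/2$.*

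## 5. Conclusions

On undirected, unweighted graphs, time-dependent PageRank can follow a changing teleportation vector at an amortized cost of $\epsilon^{-1-o(1)}$ per unit of smoothed movement, plus logarithmic work per update. The result is asymptotic, and we have not evaluated the algorithm experimentally.

Undirectedness is needed. On a long directed cycle with $\alpha=1$, the node $j$ steps from the seed holds mass at least $e^{-j}j^j/j!=\Omega(j^{-1/2})$ at time $j$. Hence $\Omega(\epsilon^{-2})$ coordinates must become nonzero, although $\Lambda=1$. We leave open what can be achieved when the edges change as well.

## Supplementary Material

### A.1. Proof of Proposition 1

**(a)** The matrix $P$ is nonnegative, with $Pd=d$ and $\mathbf 1^TP=\mathbf 1^T$. It therefore increases neither norm. Each $H(u)$ is an average of powers of $P$. The claim follows from (3) and $e^{\beta t}e^{-tW}=H(\alpha t)$.

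**(b)** Let $\mathcal L=I-D^{-1/2}AD^{-1/2}$, whose spectrum lies in $[0,2]$. For any scalar function $\psi$,
$$D^{-1}\psi(L)=D^{-1/2}\psi(\mathcal L)D^{-1/2}. \tag{10}$$
Degrees are at least one, so $\|\psi(L)z\|_*\le\sup_{[0,2]}|\psi|\cdot\|z\|_1$.

At an eigenvalue $\mu$, the function defining $X(t)$ has value $\beta/\omega+(\alpha\mu/\omega)e^{-\omega t}$, where $\omega=\beta+\alpha\mu\in[0,2]$. The value is $1$ if $\omega=0$. This is a convex combination of $1$ and $e^{-\omega t}$, which proves (b).

**(c)** Now $-X'(t)=\psi(L)$ with $\psi(\mu)=\alpha\mu e^{-\omega t}\ge0$. If $\alpha<1/2$, then $\psi\le e^{-t/2}\le3t^{-3/2}$. Suppose $\alpha\ge1/2$. The matrix (10) is positive semidefinite, so it suffices to bound its diagonal. We use a spectral estimate of the kind in Lyons & Oveis Gharan (2018).

Fix a node $v$. Let $\Pi$ be the spectral projector of $\mathcal L$ for $(0,\mu]$. Put $f=D^{-1/2}\Pi D^{-1/2}e_v$ and $\nu=\nu(\mu)=f_v$. Then
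$$f^TDf=\nu,\qquad f^T(D-A)f\le\mu\nu .$$
The degree-weighted sum of $f$ over the component of $v$ is zero. So a simple path leads from $v$ to a node where $f\le0$. Telescoping $(f_+)^2$ along this path and applying Cauchy–Schwarz gives
$$\nu^2\le\sum_{\{a,b\}\text{ on the path}}|f_a-f_b|\,(|f_a|+|f_b|)\le\sqrt{\mu\nu}\,\sqrt{2\nu}.$$
Thus $\nu(\mu)\le\sqrt{2\mu}$. With $\tau=\alpha t$, the diagonal entry at $v$ is at most
$$\alpha\int\mu e^{-\mu\tau}d\nu(\mu)\le\frac\alpha\tau\int e^{-\mu\tau/2}d\nu(\mu)=\frac\alpha\tau\int_0^\infty\frac\tau2e^{-\mu\tau/2}\nu(\mu)\,d\mu\le2\alpha\tau^{-3/2}.$$
The last step is Jensen's inequality. Finally, $2\alpha\tau^{-3/2}\le3t^{-3/2}$.

**(d)** The bound $2\delta$ follows from $X'=-\alpha Le^{-tW}$ and (a). For the other bound, fix $v$ and set
$$F(\zeta)=(X(t+t\zeta/2)z)_v/d_v .$$
By (b), $|F|\le\|z\|_1$ on the disk $|\zeta|\le2$. By Cauchy's estimates, its degree $N$ Taylor polynomial $p$ at zero satisfies
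$$|F-p|\le2^{-N}\|z\|_1\quad\text{on }[-1,1]. \tag{11}$$
By (a), $|F|\le\delta$ on $[-1,1]$, so $|p|\le2\delta$ there. Bernstein's inequality gives $|F'(0)|=|p'(0)|\le2N\delta$. Since $F'(0)=(t/2)(X'(t)z)_v/d_v$, the claim follows. ∎

### A.2. Proof of Proposition 3

Split the integral in (4) at $1$ and $4^N$. Apply Proposition 1(d) to the first two parts and Proposition 1(c) to the last:
$$\|(\mathcal Xg)(t)\|_*\le\delta+2\delta+\int_1^{4^N}\frac{4N\delta}u\,du+\int_{4^N}^\infty\frac{3\cdot2^N\delta}{u^{3/2}}\,du=(9+4N^2\ln4)\,\delta .$$
This is at most $15N^2\delta$. ∎

### A.3. Proof of Lemma 4

*Accuracy.* After any resets, $|\sigma_v-\hat\sigma_v|<\eta d_v$. Hence $0\le q\le\sigma$, and $g=\sigma-q$ satisfies $\|g\|_*\le2\eta$ and $\|g\|_1\le1$. Since $\ell\ge4$, we have $\log_2(1/\eta)\le5\ell$. Proposition 3, with $\delta=2\eta$ and $N=5\ell$, gives
$$\|x-\mathcal Xq\|_*\le750\ell^2\eta\le\epsilon/4 .$$

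*Variation.* At positive times, $q_v$ jumps only when its tracker is reset, and then by $\pm\eta d_v$. Between two resets, $\sigma_v$ travels at least $\eta d_v$. This pays for every jump of $q_v$ in $(a,b]$ except the first.

At the time $t$ of that first jump, $\sigma_v(t)=\hat\sigma_v(t)\ge\eta d_v$, because a reset to zero does not change $q_v$. So $\eta d_v\le\sigma_v(a)+\int_a^t|\sigma_v'|$. Summing over $v$ proves (9).

*Cost.* Only nodes named in the input need a record. Between updates to $v$,
$$\sigma_v(t)=s_v+(\sigma_v(u)-s_v)e^{-\beta(t-u)},$$
so its next reset time can be computed in constant time. We keep the pending resets in a heap.

A reset can be pending only if $|s_v-\hat\sigma_v|>\eta d_v$. Then either $s_v>\eta d_v$, or $\hat\sigma_v\ge2\eta d_v$ and hence $\sigma_v\geq\eta d_v$. So the heap has at most $2/\eta$ entries, and each heap operation costs $O(\ell)$. There are at most $K$ first resets and at most $\Lambda/\eta$ later ones. Finding the record for an input item costs $O(1+\log K)$. ∎

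### A.4. Proof of Lemma 5

We use two facts about degree $N$ Chebyshev interpolation (Trefethen, 2013, Theorems 15.2 and 8.2). Its Lebesgue constant is at most $1+\frac2\pi\ln(N+1)$, which is at most $N$. For a function that is analytic and bounded by $B$ inside the Bernstein ellipse of parameter $2$, its error is at most $4B2^{-N}$.

For window $k$, the leftmost point of this ellipse is $\frac78 2^k-1\ge-\frac18$. By Proposition 1(b), each function $t\mapsto(X(a+t)z)_v/d_v$ is bounded there by $2\|z\|_1$. This proves the claim for $t<T$.

For $t\ge T$, Proposition 1(c) gives
$$\|(X(a+t)-X(a+T))z\|_*\le6T^{-1/2}\|z\|_1\le8\cdot2^{-N}\|z\|_1 .\qquad∎$$

### A.5. Proof of Lemma 6

Write $M=M_\lambda$ and fix $\kappa\ge2$. The procedure $\mathrm{Spread}(b,\theta,h)$ takes $b\ge0$ and an integer $h\geq0$. It requires that its *size* $\rho=\|b\|_1/\theta$ be at most $\kappa^h$. Throughout, $r$ denotes the current value of $b-Mz$.

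1. If $b\le\theta d$, return $0$. Otherwise set $z=0$.
2. Let $b'=(r-2\theta d)_+$. If $\|b'\|_1\le\|b\|_1/\kappa$, return $z+\mathrm{Spread}(b',\theta,h-1)$.
3. Add $\mathrm{Spread}(b',\kappa\theta,h-1)$ to $z$.
4. Let $C=\operatorname{supp}z\cup\{v:r_v>\theta d_v\}$. Add to $z$ a nonnegative vector supported on $C$, chosen so that afterwards $\theta d/4\le r\le\theta d/2$ on $C$. Go to step 2.

We show by induction on $h$ that the procedure terminates with $r\le(2h+1)\theta d$, and that it maintains
$$z\geq0,\qquad r\ge0,\qquad r_v\ge\theta d_v/4\ \text{ and }\ z_v\ge\theta/4\quad\text{for }v\in\operatorname{supp}z. \tag{12}$$
If $\rho\le1$, and in particular if $h=0$, it returns in step 1.

Since $\mathbf 1^Tr=\|b\|_1-\lambda d^Tz$, (12) implies
$$\|r\|_1\le\|b\|_1,\qquad\operatorname{vol}(\operatorname{supp}z)\le4\rho,\qquad\operatorname{vol}(C)\le4\rho,\qquad z_v\le\|b\|_1/\lambda. \tag{13}$$
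In particular, every recursive call has size at most $\rho/\kappa$, so its precondition holds.

*Recursive calls.* A call replaces $r$ by $\min\{r,2\theta d\}$ plus the residual of that call. By induction this preserves (12). The call in step 2 leaves $r\le(2h+1)\theta d$. The call in step 3 leaves
$$r\le2\theta d+(2h-1)\kappa\theta d\le2h\kappa\theta d. \tag{14}$$

*Implementing step 4.* Let $g=(r-\theta d/4)_C\ge0$ and $\xi=\lambda\theta/8$. One approximate solve with right-hand side $g-\xi d_C/2$ gives $\tilde p$ with
$$0\le g-M_{CC}\tilde p\le\xi d_C .$$
A relative $\ell_1$ residual of order $\lambda/\rho$ suffices for this. We add $p=\tilde p_+$ to $z$.

The off-diagonal entries of $M$ are nonpositive. So $(M_{CC}p)_v\le(M_{CC}\tilde p)_v$ where $p_v>0$, and $(M_{CC}p)_v\le0$ elsewhere. Thus $M_{CC}p\le g$.

Let $p^*=M_{CC}^{-1}g\ge0$. Since $M_{CC}\mathbf 1\ge\lambda d_C$, we have $0\le p^*-p\le p^*-\tilde p\le(\xi/\lambda)\mathbf 1$. Therefore
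$$g-M_{CC}p=M_{CC}(p^*-p)\le2(\xi/\lambda)d_C=\theta d_C/4,$$
as step 4 requires.

Residuals outside $C$ can only grow. A node of $C$ that was not in $\operatorname{supp}z$ loses at least $\theta d_v/2$ of its residual, which forces $p_v\ge\theta/4$. So (12) is preserved.

*The doubling argument.* Let $z,r$ and $\tilde z,\tilde r$ be the values just before and just after step 4. Put $w=(\tilde z-2z)_+$ and $Z=\operatorname{supp}w\subseteq C$. For $v\notin C$, both $z_v$ and $\tilde z_v$ vanish, so
$$\tilde r_v=b_v+(A\tilde z)_v\le2r_v+(Aw)_v\le2\theta d_v+(Aw)_v .$$
The next vector $b'$ vanishes on $C$. Hence
$$\|b'\|_1\le\sum_{v\notin Z}(Aw)_v\le\sum_{v\in Z}(Mw)_v\le\sum_{v\in Z}\bigl(M(\tilde z-2z)\bigr)_v=\sum_{v\in Z}(2r-\tilde r-b)_v .$$
The second inequality uses $\mathbf 1^TMw\ge0$. The third uses $w\ge\tilde z-2z$, with equality on $Z$. By (14), we obtain $\|b'\|_1\le4h\kappa\theta\operatorname{vol}(Z)$.

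The vector $z$ never decreases. By (12) and (13), a node belongs to $Z$ at most $1+\log_2(4\rho/\lambda)=O(\ell)$ times. So the volumes of the sets $Z$ sum to $O(\ell\rho)$, and over all passes
$$\sum\|b'\|_1=O(h\kappa\ell)\,\|b\|_1 .$$
Every pass but the last has $\|b'\|_1>\|b\|_1/\kappa$, so there are $O(h\kappa^2\ell)$ passes. The sizes of the calls made in steps 2 and 3 sum to $O(h\ell\rho)$.

*Cost.* Once $b$ has been read, a pass inspects only $\operatorname{supp}z$, its neighbors, and the nodes with $b_v>\theta d_v$. It costs $\rho\epsilon^{-o(1)}$, including the solve and the reading of $b'$ by the recursive call.

Take $h=\lceil\sqrt\ell\rceil$, $\theta=\vartheta/(2h+1)$ and $\kappa=\max\{2,\theta^{-1/h}\}=2^{O(\sqrt\ell)}$. The sizes of all calls in the recursion sum to at most $(O(h\ell))^h/\theta=2^{O(\sqrt\ell\log\ell)}/\theta$. This gives the time bound.

The volume bound follows from (13). Every node whose adjacency list is read ends in the support of the output. We cache these lists. ∎

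### A.6. Proof of Lemma 7

Treat the positive and negative parts of $b$ separately, each with half the tolerance. After scaling, we may assume $b\ge0$ and $\|b\|_1=1$. If $\delta\ge1$, return $0$. If $\alpha t=0$, return $b$.

Otherwise let $T=\max\{1,t\}$. Choose $\vartheta=\Theta(\delta/\ell^2)$ so that
$$\vartheta':=6(N+1)^2\vartheta\le\delta/2,\qquad\text{where }N=\lceil\log_2(1/\vartheta)\rceil .$$
Apply Lemma 6 with $\lambda=1/T$, and let $S=\operatorname{supp}z$.

*The heat kernel is small outside $S$.* Let $0<u\le T$. Since $z\ge0$, we have $b-M_{1/u}z\le b-M_{1/T}z\le\vartheta d$. Also $M_{1/u}\mathbf 1=d/u$, so
$$M_{1/u}^{-1}b\le z+u\vartheta\mathbf 1 .$$
For $v\notin S$, it follows that
$$\frac1u\int_0^\infty e^{-a/u}\,\frac{(H(a)b)_v}{d_v}\,da=\frac1u\bigl(M_{1/u}^{-1}b\bigr)_v\le\vartheta .$$
The function $F(\zeta)=(H(u+u\zeta/2)b)_v/d_v$ is nonnegative on $[-1,1]$. Its integral there is therefore at most $2e^{3/2}\vartheta\le9\vartheta$.

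By (11), applied with $\alpha=1$, its degree $N$ Taylor polynomial $p$ satisfies $\int_{-1}^1|p|\le11\vartheta$. Expand $p$ in Legendre polynomials, which are bounded by one on $[-1,1]$:
$$F(0)=p(0)\le\sum_{j=0}^N\frac{2j+1}2\int_{-1}^1|p|\le\vartheta' .$$
Thus $H(u)b\le\vartheta'd$ outside $S$ for all $u\in[0,T]$, the case $u=0$ following by continuity.

*Restriction to $S$.* Let $g(u)=(H(u)b)_S-e^{-uL_{SS}}b_S$. Then $g(0)=0$ and
$$g'=-L_{SS}\,g+P_{S,S^c}(H(u)b)_{S^c}.$$
Since $Ld=0$, the forcing term lies between $0$ and $\vartheta'P_{S,S^c}d_{S^c}=\vartheta'L_{SS}d_S$. The matrix $e^{-uL_{SS}}$ is nonnegative, so
$$0\le g(u)\le\vartheta'(I-e^{-uL_{SS}})d_S\le\vartheta'd_S .$$
Averaging as in (3), we find that the vector
$$f^*=e^{-tW_{SS}}b_S+\beta\int_0^te^{-uW_{SS}}b_S\,du,$$
extended by zero, satisfies $0\le f^*\le X(t)b$ and $\|X(t)b-f^*\|_*\le\delta/2$. It suffices to compute $f^*$ to $\ell_1$ error $\delta/2$.

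*Computation.* If $\beta T\le\delta/4$, we drop the integral term, whose $\ell_1$ norm is at most $\beta T$. Otherwise $1/\beta$ is polynomial, and the term equals $(I-e^{-tW_{SS}})\beta W_{SS}^{-1}b_S$. Applying this inverse takes one solve with $(M_{\beta/\alpha})_{SS}$.

For the exponential, use (8) with $k=O(\ell)$. In place of $p_k$ we may take the Chebyshev interpolant of $\zeta\mapsto e^{k-k/\zeta}$ on $[0,1]$, losing a factor $O(\log k)$. This interpolant is bounded on $[0,1]$, so its monomial coefficients are $2^{O(k)}$, which is polynomial.

Evaluating it takes $k$ applications of $(I+tW_{SS}/k)^{-1}$. Each is a solve with some $(M_{\lambda'})_{SS}$, where $\lambda'\ge1/T$. This operator is self-adjoint with spectrum in $(0,1]$ for the inner product given by $D^{-1}$. So (8) applies to it, and it does not amplify the errors of earlier solves. Inverse polynomial accuracy in each solve therefore suffices. The total cost is $\operatorname{vol}(S)\epsilon^{-o(1)}$. ∎

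### A.7. Proof of Lemma 8

Put $a_j=u-u_j\ge0$. We must approximate $F(t)=\sum_jX(a_j+t)b_j$ for all $t\ge0$. Choose $N=O(\ell)$, with $N\geq4$, such that $8(N+1)2^{-N}m\le\eta/4$. Take $t_i$, $\phi_i$ and $J$ from Section 3.2, and define
$$c_{ik}=\sum_j\phi_k(a_j+t_i)\,b_j .$$
Each $c_{ik}$ has at most $m/\eta$ nonzeros, and $\sum_k\|c_{ik}\|_1\le Nm$.

Two applications of Lemma 5 give
$$\Bigl\|F(t)-\sum_i\phi_i(t)F(t_i)\Bigr\|_*\le8\cdot2^{-N}m,\qquad\Bigl\|F(t_i)-\sum_kX(t_k)c_{ik}\Bigr\|_*\le8\cdot2^{-N}m .$$
All $t_k$ are polynomial. Use Lemma 7 to approximate each $X(t_k)c_{ik}$ with tolerance $\eta/(4NJ)$, and let $f_i$ be the sum of the results over $k$. These $J^2$ calls fit within the stated time and query bounds. The function $\hat F(t)=\sum_i\phi_i(t)f_i$ satisfies
$$\|F(t)-\hat F(t)\|_*\le8(N+1)2^{-N}m+\eta/4\le\eta/2 .$$

It remains to replace $\hat F$ by a step function. Let $B_v=N\max_i|(f_i)_v|$, so that $|\hat F_v|\le B_v$. Since $\|f_i\|_1\le2Nm$, we have $\sum_vB_v\le2N^2Jm$.

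If $B_v\le\eta d_v/4$, use zero for coordinate $v$. Otherwise cut each finite window into
$$n_v=\lceil8N^2B_v/(\eta d_v)\rceil$$
equal pieces, and on each piece use the value of $\hat F_v$ at its left endpoint. On a window of length $w$, Markov's inequality for polynomials gives $|\hat F_v'|\le2N^2B_v/w$. The additional error is thus at most $\eta d_v/4$. On $[T,\infty)$ the function $\hat F$ is already constant.

The degree-weighted number of changes is at most
$$\sum_{v:\,B_v>\eta d_v/4}d_v(2Nn_v+1)=O\Bigl(N^3\sum_vB_v/\eta\Bigr)=\tilde O(m/\eta).\qquad∎$$

### A.8. Proof of Theorem 2

*Epochs.* Letting $a\uparrow b$ in (9) shows that the jumps of $q$ at any one instant have total size at most $1$. The jumps in an epoch therefore total at most $2\ell+2$. Since $\|q\|_1\le1$, each accumulator receives mass at most $4\ell+5$.

By (9), $\int\|\sigma'\|_1\ge2\ell$ over every completed epoch. Hence at most $\Lambda$ accumulators are started up to time $\gamma$. Since $\|\sigma'\|_1\le2\beta$, every completed epoch also satisfies
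$$\beta(\tau_{k+1}-\tau_k)\ge\ell. \tag{15}$$

*One accumulator.* The number of possible ranks is at most $1+\log_2((4\ell+5)/\eta)\le7\ell$. A merge increases the rank, so an impulse belongs to at most $7\ell$ batches during its life. All batches built by the accumulator thus have total mass $O(\ell^2)$.

By Lemma 8, building them takes time $\epsilon^{-1-o(1)}$ and $\tilde O(1/\epsilon)$ graph queries. Their schedules have total degree-weighted size $\tilde O(1/\epsilon)$. Up to logarithms, this also bounds the cost of executing the schedules, removing old batches and switching the reported accumulator. It bounds the volume of the support as well. Summing over the accumulators and adding the costs in Lemma 4 gives all the stated resource bounds.

*Accuracy.* Let $q^{(k)}$ equal $q$ from time $\tau_k$ onward and zero before. Accumulator $k$ holds at most $7\ell$ batches at a time. By (5) and Lemma 8, it is within $7\ell\eta\le\epsilon/4$ of $\mathcal Xq^{(k)}$ in the norm $\|\cdot\|_*$.

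We have $q^{(0)}=q$. For $k\ge1$, let $g=\mathcal Xq-\mathcal Xq^{(k)}$, and let $(u_j,b_j)$ be the jumps of $q$. For $t\ge\tau_k$,
$$g(t)=\sum_{u_j\le\tau_k}\bigl(X(t-u_j)-X(t-\tau_k)\bigr)b_j .$$
Since $X'=\beta I-WX$, it follows that $g'=-Wg$.

Moreover, $g(\tau_k)=(\mathcal Xq)(\tau_k)-q(\tau_k)$. The entries of $x$ and $q$ lie in $[0,1]$, so Lemma 4 gives $\|g(\tau_k)\|_*\le\epsilon/4+1\le2$. By Proposition 1(a) and (15),
$$\|g(t)\|_*\le2e^{-\ell}\le\epsilon/4\qquad\text{for }t\ge\tau_{k+1}.$$
Adding the rounding error from Lemma 4, the reported vector satisfies $\|x(t)-y(t)\|_*\le3\epsilon/4<\epsilon$ at every time. ∎

### A.9. Proof of Proposition 9

Let $m=\lfloor1/(8\epsilon)\rfloor$. The graph consists of $2k$ stars with $m$ leaves each, centered at $c_1,c_1',\dots,c_k,c_k'$. For each $j\le k$ and $i\le m$, reserve two leaf labels. An independent fair coin decides which of them is the $i$th neighbor of $c_j$. The other is the $i$th neighbor of $c_j'$. A graph query reveals at most one of these $km$ coins.

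Let $\tau=4/\beta$ and $\gamma=k\tau$. The teleportation vector is the unit vector at $c_j$ during $[(j-1)\tau,j\tau)$, and $s_0$ is the unit vector at $c_1$. This input has $K=2k-1$ and $V=2k-2$.

The stationary PageRank vector of $c_j$ puts total mass $\alpha/(1+\alpha)\ge1/3$ on the leaves of $c_j$. By Proposition 1(a), $x(j\tau)$ is within $2e^{-4}<1/12$ of that vector in $\ell_1$. By symmetry, each of these leaves has value greater than $1/(4m)\ge2\epsilon$. The leaves of $c_j'$ have value zero.

An output satisfying (2) therefore determines all $km$ coins. After fewer than $km$ queries, some coin is still uniform given everything the algorithm has seen. The success probability averaged over the graphs is thus at most $1/2$, and so it is at most $1/2$ on one of them. ∎
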